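# Causal Discovery with Conditional Density Variance: Arbitrary Mechanisms and the Order of the Noise Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ren, Yin, Sun and Li orient a cause-effect pair by comparing the expected variance of the conditional density (EVCD) in the two directions. Their guarantee is a non-strict inequality in the zero-noise limit, for a smooth invertible scalar mechanism. We prove a stronger inequality, with an explicit gap, for Borel mechanisms in any dimensions and for noise that may be unbounded and dependent on the cause. We then give a guarantee at positive noise. For piecewise monotone scalar mechanisms, EVCD is correct below an explicit multiple of $\delta/\Lambda$, where $\delta$ measures nonlinearity and $\Lambda$ measures roughness. A matching construction shows that this threshold is optimal up to a constant factor. Finally, we determine when the underlying independence postulate can be dropped. For smooth real-valued mechanisms with nondegenerate interior extrema, it becomes unnecessary once the cause has dimension four.**

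## I. Introduction

Telling cause from effect in observational data requires an assumption that breaks the symmetry between the two variables. One family of methods restricts the form of the model, as additive noise models do [6]. Another postulates that the mechanism is unrelated to the distribution of its input, and compares a score in the two directions. This family includes information-geometric causal inference (IGCI) [3], regression error based causal inference (RECI) [1], and the EVCD method of Ren et al. [7].

The main theorem of [7] states that the ratio of the anticausal score to the causal score has limit at least one as the noise vanishes. It needs an invertible, twice differentiable scalar mechanism and bounded noise. It also certifies no positive noise level. Indeed, Section IV gives a model that meets its hypotheses and is misoriented at every small noise level.

This paper strengthens that theorem in three ways.

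- We remove invertibility, smoothness, boundedness of the noise and the restriction to scalars. We also relax the postulate from an equality to an inequality, and obtain an explicit gap (Theorem 1).
- We bound the score ratio at positive noise. This gives an explicit threshold below which EVCD is correct, and we prove that its order is optimal (Theorems 2 and 3).
- We give an integral criterion that decides whether a mechanism needs the postulate at all (Theorem 4).

## II. Preliminaries

### A. The EVCD Score

For variables $X,Y$ with a joint density, the score of [7] is

$$\mathrm{Vcd}[Y|x]=\mathrm{Var}\big(p(Y|x)\,\big|\,X=x\big),\qquad \mathrm{EVCD}(Y|X)=\mathbb E\big[\mathrm{Vcd}[Y|X]\big].$$

The method returns $X\to Y$ when $\mathrm{EVCD}(Y|X)<\mathrm{EVCD}(X|Y)$. We read a variance as half the mean squared difference of two independent copies, so it is always defined in $[0,\infty]$.

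### B. The Cause-Effect Model

Let $C\in\Omega=[0,1]^d$ and $N\in\mathbb R^k$ have joint density $f(c,n)=p(c)q(n|c)$. For a Borel map $\phi:\Omega\to\mathbb R^k$ and $\alpha>0$, put

$$U=\phi(C),\qquad E=U+\alpha N .$$

The normalized effect $E_\alpha$ is an invertible affine image of $E$ whose absolute Jacobian $\lambda_\alpha$ tends to $1$ as $\alpha\to0$. When $\phi$ maps into $[0,1]$ and the noise is bounded, we translate $N$ and absorb its range into $\alpha$, so that $N\in[0,1]$. We then use the normalization of [1, 7], which is $E_\alpha=E/(1+\alpha)$. EVCD is correct exactly when

$$R_\alpha:=\frac{\mathrm{EVCD}(C|E_\alpha)}{\mathrm{EVCD}(E_\alpha|C)}>1 .$$

Write $a(c)=\int q(n|c)^2dn$, $v(c)=\mathrm{Vcd}[N|c]$, $\bar v=\mathbb E[v(C)]$ and $J=f(C,N)$. Inside expectations, functions of $c$ are evaluated at $C$. We have $p(E_\alpha|C)=q(N|C)/(\lambda_\alpha\alpha^k)$, and Bayes' rule gives $p(C|E_\alpha)=J/(\alpha^kp_E(E))$. Hence

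$$R_\alpha=\frac{\lambda_\alpha^2}{\bar v}\int F_\alpha(e)\,de,\qquad F_\alpha(e):=\frac{\mathrm{Var}(J\,|\,E=e)}{p_E(e)},\tag{1}$$

with $F_\alpha=0$ where $p_E=0$.

Theorem 1 of [7] takes $d=k=1$, bounded noise and a twice differentiable increasing bijection $\phi$ of $[0,1]$. Under the postulate $\int\phi'vp=\int vp$, it concludes that $\lim_{\alpha\to0}R_\alpha\ge1$.

## III. Main Results

We first need a substitute for $\phi'$. Let $\rho$ be the density of the absolutely continuous part of the law of $U$. We choose it finite everywhere and zero on a null set carrying the singular part. Let $G=\{\rho>0\}$.

**Definition 1:** The *effective slope* is $W(c)=p(c)/\rho(\phi(c))$ if $\phi(c)\in G$, and $W(c)=0$ otherwise.

Note that $\int_\Omega W=|G|$, the volume of $G$. For a scalar mechanism with finitely many strictly monotone $C^1$ pieces, the critical values form a null set, and at almost every other value

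$$\rho(u)=\sum_{c:\,\phi(c)=u}\frac{p(c)}{|\phi'(c)|}.\tag{2}$$

If such a mechanism is injective, then $W=|\phi'|$ almost surely.

### A. Assumptions

Theorem 1 uses only the following two assumptions.

1) $0<\bar v<\infty$.
2) $\mathbb E[vW]\ge\bar v$.

Assumption 1) makes $R_\alpha$ well defined. Assumption 2) is the independence postulate. When $|G|=1$, it says that $\mathrm{Cov}[W,vp]\ge0$ under the uniform distribution on $\Omega$. The postulate of [7] is its equality case for invertible mechanisms.

Theorem 2 uses two more.

3) $d=k=1$, and $\phi$ maps $[0,1]$ onto $[0,1]$. The domain splits into $m$ consecutive closed intervals, on each of which $\phi$ is $C^1$ and strictly monotone.
4) $N\in[0,1]$, $f\le K$ and $p\ge b>0$. We put $\kappa=K/b$.

For exact limits and counterexamples we use *regular noise*. This means that $N\in[0,1]$ is independent of $C$, and its density $q$ is continuous and lies between two positive multiples of $\min(n,1-n)^\beta$ for some $\beta\ge1$. The symmetric triangular and $\mathrm{Beta}(2,2)$ densities are examples.

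### B. Theory

All proofs are in the appendices. We begin with the zero-noise limit.

**Lemma 1:** Under assumption 1), every Borel mechanism satisfies

$$\liminf_{\alpha\to0}R_\alpha\ \ge\ R_0:=\frac{\mathbb E[vW^2]+\mathbb E[\mathrm{Var}(aW\,|\,U)]}{\bar v}.$$

Moreover, $R_\alpha\to R_0$ if $\phi$ maps into $[0,1]$, $\int_0^1 1/\rho<\infty$, $p$ is bounded and the noise is regular.

**Theorem 1:** Under assumptions 1) and 2), for any $d$ and $k$,

$$\liminf_{\alpha\to0}R_\alpha\ \ge\ 1+\frac{\mathbb E[v\,(W-1)^2]+\mathbb E[\mathrm{Var}(aW\,|\,U)]}{\bar v}.$$

In particular, EVCD is correct for all sufficiently small $\alpha$ if either expectation is positive.

The first expectation measures nonlinearity. The second measures the differences between causes that give the same noiseless effect, and it vanishes for injective mechanisms.

To say how small $\alpha$ must be, we use two quantities.

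**Definition 2:** Let $H(x)=\min(x^2,|x|)$. Under assumption 3), the *gap* and the *roughness* are

$$\delta=\frac{\mathbb E[v\,H(W-1)]}{\bar v},\qquad \Lambda=m+\mathrm{TV}\big(\log(1+|\phi'|)\big)+\int \mathrm{TV}\big(f(\cdot,n)\big)\,dn .$$

Here $\mathrm{TV}$ is the total variation in $c$, summed over the $m$ pieces.

**Theorem 2:** Under assumptions 1)–4), put $\Gamma=11\kappa^3/\bar v$. Then, for every $\alpha>0$,

$$R_\alpha\ \ge\ \frac{1+\delta-\Gamma\Lambda\alpha}{(1+\alpha)^2}.\tag{3}$$

Consequently EVCD is correct whenever

$$0<\alpha<\frac{\delta}{(\Gamma+3)\Lambda}.$$

If $C$ is uniform and $N\in[0,1]$ is independent of $C$, both statements hold with $\Gamma=14$ under assumptions 1) and 3) alone.

In the last case the threshold is $\delta/(17\Lambda)$, whatever the noise density. Its order cannot be improved, even within the model class of [7].

**Theorem 3:** Let $C$ be uniform on $[0,1]$ and let the noise be regular. There are positive constants $\delta_0,\Lambda_0,A_0$, depending only on $q$, with the following property. For all $0<\delta_*\le\delta_0$ and $\Lambda_*\ge\Lambda_0$, some increasing $C^\infty$ diffeomorphism of $[0,1]$ has $\delta=\delta_*$ and $\Lambda\le\Lambda_*$, and satisfies $R_\alpha<1$ at some $\alpha\le A_0\delta_*/\Lambda_*$.

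In this setting, let $\alpha^*$ be the infimum of the noise levels at which EVCD fails for some mechanism with gap at least $\delta_*$ and roughness at most $\Lambda_*$. Theorems 2 and 3 give

$$\frac{\delta_*}{17\Lambda_*}\ \le\ \alpha^*\ \le\ A_0\,\frac{\delta_*}{\Lambda_*}.$$

### C. The Role of the Independence Postulate

For a non-injective mechanism, $W$ depends on $p$. Let $\rho_0$ and $W_0$ denote $\rho$ and $W$ for a uniform cause. These depend on $\phi$ alone.

**Lemma 2:** For $r\ge1$ we have $\mathbb E[W^r]\ge\int_\Omega W_0^r\,p$. If $p$ is a function of $\phi$, then $W=W_0$ almost surely.

Suppose that the noise is independent of the cause and $|\{\rho_0>0\}|=1$. By Lemma 2, assumption 2) follows from $\mathrm{Cov}[W_0,p]\ge0$. As in [1, 3], this condition compares a feature of the mechanism with the input density. Some mechanisms need no such condition.

**Theorem 4:** Let $\phi:\Omega\to[0,1]$ have $\rho_0>0$ almost everywhere on $[0,1]$. Put $Q=\int_0^1 1/\rho_0\in[1,\infty]$.

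(a) If $Q=\infty$, then $R_\alpha\to\infty$ whenever assumption 1) holds and $p,v$ are bounded away from zero.

(b) If $1<Q<\infty$, there is a cause density, bounded away from zero and infinity, for which $\lim_{\alpha\to0}R_\alpha<1$ under every regular noise.

(c) Let $\phi$ be $C^2$ and onto $[0,1]$, and let it attain $0$ and $1$ only at interior points with nonsingular Hessian. Then the hypothesis on $\rho_0$ holds automatically, and $Q=\infty$ if and only if $d\ge4$.

In the remaining case $Q=1$ we have $W_0=1$ almost everywhere. With independent noise, Lemma 2 then gives assumption 2) for every $p$.

### D. General Remarks

The closest earlier result is that of [7], whose small-noise model and postulate are adapted from RECI [1]. For RECI, Blöbaum et al. prove a strict limiting inequality for nonlinear invertible mechanisms, but do not quantify the admissible noise. For IGCI, Daniušis et al. [3] give a sufficient bound on independent noise in terms of Fisher information, without a matching converse. That bound concerns marginal entropies and does not control EVCD. We know of no earlier explicit noise threshold for EVCD.

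Non-injective mechanisms have been treated for other scores. Daniušis [2] shows that a rank-based criterion orients non-injective scalar Borel mechanisms below an unspecified level of independent noise. El Bouchattaoui [4] proves small-noise consistency of a topological score under branchwise invertibility and further conditions. A regression score benefits directly from non-injectivity, because its anticausal error stays bounded away from zero. That argument is unavailable for EVCD, since spreading the posterior over several branches lowers its height. For example, the tent map with a uniform cause has $|\phi'|=2$ but $W=1$.

All our statements concern population scores, as does the theorem of [7]. We do not analyze the error of a fitted density model.

## IV. Examples

### A. Certified Mechanisms

Take a uniform cause and independent noise satisfying assumption 1). Formula (2) gives Table I.

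TABLE I. Limit bound, gap and roughness of three mechanisms.

| $\phi(c)$ | $W(c)$ | $R_0$ | $\delta$ | $\Lambda$ |
|---|---|---|---|---|
| $c^2$ | $2c$ | $4/3$ | $1/3$ | $1+\log3$ |
| $4c(1-c)$ | $2\lvert1-2c\rvert$ | $4/3$ | $1/3$ | $2+2\log5$ |
| $\sin^2(m\pi c/2)$ | $\frac\pi2\lvert\sin m\pi c\rvert$ | $\pi^2/8$ | $\pi^2/8-1$ | $m+2m\log(1+m\pi/2)$ |

The bound $\liminf R_\alpha\ge R_0$ also covers Gaussian noise. For noise in $[0,1]$, Theorem 2 certifies the first row for $\alpha\le0.009$ and the second for $\alpha\le0.0037$. We have not optimized the constants.

For a vector cause, take $\phi(c)=(c_1+c_2)/2$. Then $\rho_0(u)=4\min(u,1-u)$, so $Q=\infty$ and Theorem 4(a) applies.

### B. Two Linear Counterexamples

Let $C$ be uniform, $\phi(c)=c$, $N$ independent of $C$, and $0<\alpha\le1$. Both examples below meet the hypotheses of [7] after the noise is centered.

*1) A non-strict limit does not give a correct decision.* Let $q(n)=2n$, so that $\bar v=2/9$. Let $0<t<1$. At $e=\alpha t$ the noise is conditioned on $N<t$, so $p_E=t^2$ and $\mathrm{Var}(J|E=e)=t^2\bar v$. For $e\in[\alpha,1]$, conditioning does not change the law of $N$. Thus $F_\alpha=\bar v$ on $(0,1)$.

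At $e=1+\alpha t$ we have $p_E=1-t^2$ and $J\in[2t,2]$, so $F_\alpha\le(1-t)/(1+t)$. The integral of this bound over $t$ is $2\log2-1<2\bar v$. Therefore

$$R_\alpha<\frac{1+2\alpha}{(1+\alpha)^2}<1\qquad\text{for all }0<\alpha\le1 .$$

*2) Equality in Lemma 1 needs a condition on the noise.* On $(2^{-j-1},2^{-j}]$, $j\ge0$, let $q=3/4$ for even $j$ and $q=3/2$ for odd $j$. Given $N<t$, each value has probability bounded below, while $p_E(\alpha t)\le3t/2$. So $F_\alpha(\alpha t)$ is at least a positive multiple of $1/t$, and $R_\alpha=\infty$ although $R_0=1$. The identity in Lemma 1 of [7] therefore needs an extra hypothesis. The corresponding lower bound does not.

## V. Conclusion

The asymmetry behind EVCD does not depend on invertibility, smoothness or dimension. For piecewise monotone scalar mechanisms it persists up to a noise level of order $\delta/\Lambda$, and in the worst case no further. Explicit thresholds for vector variables, and guarantees that include density estimation error, remain to be established.

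## Appendix I. Proofs of Lemma 1 and Theorem 1

### A. Proof of Lemma 1

*Convergence of moments.* Let $h\ge0$ be bounded and Borel, and let $\mu_\alpha$ be the density of the measure $B\mapsto\mathbb E[h(J);E\in B]$. We claim that

$$\mu_\alpha(u)\to\mu_0(u):=\rho(u)\,\mathbb E[h(J)\,|\,U=u]\quad\text{in Lebesgue measure}.\tag{4}$$

Split the measure according to whether $U\in G$. The law of $U$ is absolutely continuous on $G$, and $N$ has a density given $C$. By Fubini's theorem, the measure $B\mapsto\mathbb E[h(J);U\in G,(U,N)\in B]$ therefore has a density $g(u,n)$. Its contribution to $\mu_\alpha(u)$ is $\int g(u-\alpha n,n)\,dn$, whose $L^1$ distance from $\mu_0$ is at most

$$\int\|g(\cdot-\alpha n,n)-g(\cdot,n)\|_1\,dn .$$

This tends to zero by continuity of translations in $L^1$ and dominated convergence.

On $\{U\notin G\}$, the variable $U$ lies almost surely in a null set $Z$. Let $O\supset Z$ be open. The remaining contribution to $\mu_\alpha$ has integral over $O^c$ at most

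$$\|h\|_\infty\,\mathbb P(U\in Z,\ U+\alpha N\notin O)\to0 .$$

Since $|O|$ can be arbitrarily small, this contribution tends to zero in measure. This proves (4).

*Lower bound.* Take a sequence $\alpha_j\to0$ along which $\int F_\alpha$ tends to its lower limit. Pass to a subsequence along which (4) holds almost everywhere for all the functions $h(x)=\min(x,t)^r$, with $t\in\mathbb N$ and $r\in\{0,1,2\}$. Truncation does not increase variance. So, for almost every $u\in G$,

$$\liminf_jF_{\alpha_j}(u)\ \ge\ \sup_t\frac{\mathrm{Var}(\min(J,t)\,|\,U=u)}{\rho(u)}=\frac{\mathrm{Var}(J\,|\,U=u)}{\rho(u)}=:F_0(u).$$

The middle equality is monotone convergence in the two-copy formula for the variance. By the law of total variance, conditioning further on $C$,

$$\int_GF_0=\mathbb E\big[\mathrm{Var}\big(W(C)\,q(N|C)\,\big|\,U\big)\big]=\mathbb E[vW^2]+\mathbb E[\mathrm{Var}(aW|U)].$$

Fatou's lemma and (1) give $\liminf R_\alpha\ge R_0$.

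*Exact limit.* Assume the additional hypotheses and let $\alpha<1$. Now $J$ is bounded, so (4) gives $F_\alpha\to F_0$ in measure on $[0,1]$. For $e\in[\alpha,1]$ we have $p_E(e)\ge\int q(n)\rho(e-\alpha n)\,dn$. Jensen's inequality then yields

$$F_\alpha(e)\le\|f\|_\infty^2\int\frac{q(n)}{\rho(e-\alpha n)}\,dn .$$

With $1/\rho$ extended by zero outside $[0,1]$, the right side converges in $L^1$. Hence $\int_\alpha^1F_\alpha\to\int_0^1F_0$ by uniform integrability.

It remains to bound the two ends. Let $A$ denote constants depending only on $q$ and $\sup p$. Given $E=e\in(0,\alpha)$, we have $N\le e/\alpha$, so $J\le A(e/\alpha)^\beta$. For $u\in[e/4,e/2]$, the point $(e-u)/\alpha$ is at distance at least $e/(4\alpha)$ from both $0$ and $1$. Thus

$$p_E(e)\ge\frac{(e/\alpha)^\beta}{A\alpha}\int_{e/4}^{e/2}\rho .$$

By the Cauchy–Schwarz inequality and $\beta\ge1$,

$$F_\alpha(e)\le\frac{A\alpha(e/\alpha)^\beta}{e^2}\int_{e/4}^{e/2}\frac1\rho\ \le\ \frac Ae\int_{e/4}^{e/2}\frac1\rho .$$

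Integrating in $e$, and treating the other end symmetrically, we get

$$\int_0^\alpha F_\alpha+\int_1^{1+\alpha}F_\alpha\ \le\ A\Big(\int_0^\alpha\frac1\rho+\int_{1-\alpha}^1\frac1\rho\Big).\tag{5}$$

The right side tends to zero. □

### B. Proof of Theorem 1

Since $W^2+1=(W-1)^2+2W$, assumption 2) gives $\mathbb E[vW^2]\ge\bar v+\mathbb E[v(W-1)^2]$. Insert this into Lemma 1. □

## Appendix II. Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

We compare $F_\alpha$ pointwise with a truncated version of $F_0$. The truncation keeps the gap and limits the loss where $\phi$ is steep.

*Notation.* Fix $e\in(0,1)$ that is neither a critical value nor the value of $\phi$ at an endpoint of a piece. This excludes a null set. Let $i$ range over the pieces whose image contains $e$. Let $\psi_i$ be the inverse of $\phi$ on piece $i$, and put

$$s_i(u)=|\phi'(\psi_i(u))|,\qquad \sigma=\Big(\sum_i\frac1{s_i(e)}\Big)^{-1}.$$

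Let $\nu$ be the probability measure on pairs $(i,n)$ under which $i$ has probability $\sigma/s_i(e)$ and $n$ is independent and uniform on $[0,1]$. For $g\ge0$ define

$$\Phi(g)=\frac{\min_t\int(g-t)^2g\,d\nu}{(\int g\,d\nu)^2},$$

with $\Phi(g)=0$ if the denominator vanishes.

Put $g_0(i,n)=f(\psi_i(e),n)$ and $M=\int g_0\,d\nu=\sigma\rho(e)$. Since $b\le p\le K$, we have $b\le M\le K$ and $b\le1\le K$. Given $U=e$, the pair $(i,N)$ has law $g_0\,d\nu/M$. Therefore

$$\Phi(g_0)=\frac{\mathrm{Var}(J|U=e)}{M}\le\frac{K^2}{4M}\le D:=\frac{\kappa^2}4,\qquad F_0(e)=\sigma\Phi(g_0).\tag{6}$$

*Step 1: truncation.* Let $\chi(w)=2w-1+H(w-1)$. This equals $w^2$ on $[0,2]$ and $3w-2$ on $[2,\infty)$, so $0\le\chi(w)\le\min(w^2,3w)$. Define

$$T(e)=\rho(e)\,\mathbb E[v\chi(W)\,|\,U=e].$$

Since $\chi(0)=0$, assumption 2) gives

$$\int_0^1T=\mathbb E[v\chi(W)]\ge\bar v(1+\delta).\tag{7}$$

Conditioning on $C$ shows that $\mathrm{Var}(J|U=e)\ge\mathbb E[vp^2|U=e]$. As $W=p/\rho(e)$, the bound $\chi(w)\le w^2$ gives $T(e)\le F_0(e)$. The bound $\chi(w)\le3w$ gives

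$$T(e)\le3\,\mathbb E[vp\,|\,U=e]\le\frac{3M}{b}\Phi(g_0).$$

With $S=3\kappa$ and $\tau=\min(\sigma,S)$, we conclude that

$$T(e)\le\tau\Phi(g_0)\le SD.\tag{8}$$

*Step 2: variation of the slope.* Call $e$ *good* if the window $[e-\alpha,e]$ contains none of the at most $m+1$ endpoint values. For good $e$, the image of each piece either contains the window or misses it. Put

$$g_\alpha(i,n)=f(\psi_i(e-\alpha n),n),\qquad \eta(e)=\sum_i\operatorname*{osc}_{[e-\alpha,e]}\log(1+s_i),$$

where osc is the supremum minus the infimum.

Suppose $\eta\le1/4$. Then $\exp(\eta)-1\le\frac87\eta$. Since $s_i(e)\ge\sigma$, throughout the window

$$\Big|\frac{s_i(u)}{s_i(e)}-1\Big|\le x:=\frac87\,\eta\Big(1+\frac1\sigma\Big).$$

If $x<1$, no slope vanishes in the window. We may then substitute $c=\psi_i(e-\alpha n)$ in the joint density $\alpha^{-1}f\big(c,(e-\phi(c))/\alpha\big)$ of $(C,E)$. This gives

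$$F_\alpha(e)=\sigma\,\frac{\min_t\int(g_\alpha-t)^2g_\alpha\,\omega\,d\nu}{(\int g_\alpha\,\omega\,d\nu)^2},\qquad \omega(i,n)=\frac{s_i(e)}{s_i(e-\alpha n)}\in\Big[\frac1{1+x},\frac1{1-x}\Big].$$

We bound the weight inside the minimum, as in the perturbation argument of Holley and Stroock [5]. Since $(1-x)^2/(1+x)\ge1-3x$ and $\sigma\ge\tau$,

$$F_\alpha(e)\ge\tau\,(1-3x)_+\,\Phi(g_\alpha).\tag{9}$$

For $x\ge1$, (9) is trivial.

*Step 3: variation of the density.* Put $\varepsilon(e)=\int|g_\alpha-g_0|\,d\nu$. The minimum defining $\Phi$ is attained at some $t\in[0,K]$. For such $t$, the map $y\mapsto(y-t)^2y$ is $3K^2$-Lipschitz on $[0,K]$. Also $\int g_\alpha\,d\nu\le M+\varepsilon$. Using (6), we get

$$\Phi(g_\alpha)\ge\frac{M^2\Phi(g_0)-3K^2\varepsilon}{(M+\varepsilon)^2}\ge\Phi(g_0)\Big(1-\frac{2\varepsilon}M\Big)-\frac{3K^2\varepsilon}{M^2}\ge\Phi(g_0)-\frac72\kappa^2\varepsilon.\tag{10}$$

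Since $S\ge3$, we have $3x\tau\le\frac{24}7\eta(S+1)\le\frac{32}7S\eta$. Combining (8), (9) and (10) gives

$$F_\alpha(e)\ge T(e)-\tfrac{32}7SD\,\eta(e)-\tfrac72S\kappa^2\varepsilon(e).\tag{11}$$

If $\eta>1/4$, the right side is nonpositive by (8). So (11) holds for almost every good $e$.

*Step 4: integration.* For a function $h$ on an interval,

$$\int\operatorname*{osc}_{[e-\alpha,e]}h\ de\le\alpha\,\mathrm{TV}(h),$$

where the integral runs over windows contained in the interval. To see this, bound the oscillation by the increment of the variation function of $h$ and integrate. Total variation is unchanged by the monotone substitutions $\psi_i$, and the weights $\sigma/s_i(e)$ are at most one. Hence

$$\int_{\rm good}\eta\le\alpha\,\mathrm{TV}\big(\log(1+|\phi'|)\big),\qquad\int_{\rm good}\varepsilon\le\alpha\int\mathrm{TV}\big(f(\cdot,n)\big)\,dn .$$

The points that are not good have measure at most $2m\alpha$, and there $F_\alpha\ge0\ge T-SD$. With (7) and (11), we obtain

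$$\int F_\alpha\ge\bar v(1+\delta)-\alpha\Big[2SD\,m+\tfrac{32}7SD\,\mathrm{TV}\big(\log(1+|\phi'|)\big)+\tfrac72S\kappa^2\!\int\mathrm{TV}\big(f(\cdot,n)\big)dn\Big].\tag{12}$$

The three coefficients are $\frac32\kappa^3$, $\frac{24}7\kappa^3$ and $\frac{21}2\kappa^3$. Each is at most $11\kappa^3$, so (1) gives (3).

*Uniform cause and independent noise.* By (2), $|G|=1$, so $\mathbb E[W]=1$ and assumption 2) holds. Here $M=b=1$ and $g_\alpha=g_0=q$, so $\Phi(g_\alpha)=\Phi(g_0)=\bar v$. Step 3 and the bound $K$ are not needed. The other steps hold with $S=3$ and $D=\bar v$. The last term of (12) disappears, and the other coefficients are $6\bar v$ and $\frac{96}7\bar v$. This gives (3) with $\Gamma=14$.

*The threshold.* In both cases, (7) and (8) give $\delta\le SD/\bar v\le\Gamma$. Since $\Lambda\ge1$, the condition $\alpha<\delta/((\Gamma+3)\Lambda)$ implies $\alpha<1$ and

$$1+\delta-\Gamma\Lambda\alpha>1+3\alpha>(1+\alpha)^2 .$$

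Thus $R_\alpha>1$. □

### B. Proof of Theorem 3

We insert into the identity map a smooth staircase whose steps are slightly less than one noise width apart.

*The profile.* For a periodic measure $h$ on $\mathbb R$, set

$$M_r(t)=\int q(t-y)^r\,h(dy),\qquad \Psi_h=\frac{M_1M_3-M_2^2}{M_1^3}.$$

Here $J=q(N)$. So if $h$ is a density and $\rho(u)=h((u-u_0)/\alpha)$ on $[e-\alpha,e]$, then $F_\alpha(e)=\Psi_h((e-u_0)/\alpha)$. For $h\equiv1$ this equals $\bar v$.

Let $1/2<\ell<1$, and first let $h$ put mass $\ell$ at each point of $\ell(\mathbb Z+\frac12)$. Every interval $(t-1,t)$ contains one or two atoms. Hence the continuous periodic function $M_1$ is bounded away from zero. With one atom, $\Psi_h(t)=0$. With two atoms, at which $q(t-\cdot)$ takes the values $y$ and $z$,

$$\Psi_h(t)=\frac{yz(y-z)^2}{\ell(y+z)^3}\le\|q\|_\infty .$$

The second case occupies length $1-\ell$ in each period. Fix $\ell$ so close to $1$ that the average of $\Psi_h$ over a period is less than $\bar v/2$.

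This measure is a weak limit of smooth positive $\ell$-periodic densities that have average one and equal one near $\ell\mathbb Z$. Since $q$ is uniformly continuous and compactly supported, the functions $M_r$, and hence $\Psi_h$, converge uniformly along such a sequence. From now on, let $h$ be one such density for which $\Psi_h$ has average at most $\bar v/2$. It depends only on $q$, and it is not constant.

*The mechanism.* Let $0<\theta\le1/2$, let $j\ge4$ be an integer, and put $\alpha=\theta/(j\ell)\le1/4$. Define $\rho(u)=h((u-\frac14)/\alpha)$ on $[\frac14,\frac14+\theta]$, and $\rho=1$ on the rest of $[0,1]$. This is a smooth positive probability density. Let $\phi$ be the inverse of its distribution function. Then $U$ has density $\rho$ and $W=\phi'=1/\rho(\phi)$. Consequently

$$\delta=\theta\,\delta_h,\qquad \Lambda=1+j\,t_h .$$

Here $\delta_h>0$ is the average of $h\,H(1/h-1)$ over a period, and $t_h>0$ is the variation of $\log(1+1/h)$ over a period.

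*The score.* We split $\int F_\alpha$ according to the position of the window $[e-\alpha,e]$.

- Windows inside the two flat parts contribute at most $(1-\theta)\bar v$.
- Windows inside the periodic part contribute at most $\theta\bar v/2$.
- Windows across the two junctions contribute at most $2\alpha\|q\|_\infty^2/\min h$.
- Windows across $0$ or $1$ contribute at most $2A\alpha$, by (5).

Since $\alpha\le2\theta/j$, there is a constant $A'$ depending only on $q$ such that

$$R_\alpha\le1-\theta/2+A'\theta/j .$$

Take $\delta_0=\delta_h/2$, $\theta=\delta_*/\delta_h$ and $j=\lfloor(\Lambda_*-1)/t_h\rfloor$. For $\Lambda_0$ large enough, $j>\max(4,2A')$ and $j\ge\Lambda_*/(2t_h)$. Then $\delta=\delta_*$, $\Lambda\le\Lambda_*$, $R_\alpha<1$ and $\alpha\le(4t_h/\delta_h)\,\delta_*/\Lambda_*$. □

## Appendix III. Proofs of Lemma 2 and Theorem 4

### A. Proof of Lemma 2

Let $C_0$ be uniform on $\Omega$, and put $\pi_r(u)=\mathbb E[p(C_0)^r\,|\,\phi(C_0)=u]$. The law of $U$ has density $\pi_1$ with respect to the law of $\phi(C_0)$, so we may take $\rho=\pi_1\rho_0$. Jensen's inequality gives $\pi_{r+1}\ge\pi_1^{r+1}$. Hence

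$$\mathbb E[W^r]=\int_G\frac{\rho_0\,\pi_{r+1}}{(\pi_1\rho_0)^r}\ \ge\ \int_{\{\rho_0>0\}}\pi_1\rho_0^{1-r}=\int_\Omega W_0^r\,p .$$

If $p$ is a function of $\phi$, then $\pi_1(\phi)=p$ almost everywhere, so $W=W_0$ almost surely. □

### B. Proof of Theorem 4

We have $\int_\Omega W_0=1$ and $\int_\Omega W_0^2=Q$.

(a) By Lemma 2, $\bar vR_0\ge(\inf v)\,\mathbb E[W^2]\ge(\inf v)(\inf p)\,Q=\infty$. Now apply Lemma 1.

(b) Since $Q>1$, the function $W_0$ is not constant, so $B=\{W_0<1\}$ has positive volume. For $0<\varepsilon<1$, let $p=\varepsilon+(1-\varepsilon)\mathbf 1_B/|B|$. This is a function of $\phi$, so $W=W_0$, which is a function of $U$. For regular noise, $a$ and $v$ are constant. Also $\int_0^11/\rho\le Q/\varepsilon<\infty$. The second part of Lemma 1 gives

$$\lim_{\alpha\to0}R_\alpha=\int_\Omega W_0^2\,p=\varepsilon Q+\frac{1-\varepsilon}{|B|}\int_BW_0^2 ,$$

which is less than one for small $\varepsilon$.

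(c) Fix $0<\varepsilon<1/2$. Choose balls of equal radius in $\Omega$ around a minimizer and a maximizer, on which $\phi<\varepsilon$ and $\phi>1-\varepsilon$ respectively. Join corresponding points of the two balls by parallel segments. For any interval $I\subset[\varepsilon,1-\varepsilon]$, each segment meets $\phi^{-1}(I)$ in length at least $|I|/\|\nabla\phi\|_\infty$. By Fubini's theorem and Lebesgue differentiation, $\rho_0$ is bounded away from zero almost everywhere on $[\varepsilon,1-\varepsilon]$.

The minimizers are isolated, hence finite in number. In polar coordinates around each of them, $\phi\asymp r^2$ and $\partial_r\phi\asymp r$ uniformly in the direction, where $\asymp$ means equality up to positive constant factors. Away from the minimizers, $\phi$ is bounded away from zero. Changing variables from $r$ to $u=\phi$ along each ray gives, for small $u$,

$$\rho_0(u)\asymp\frac{u^{(d-1)/2}}{u^{1/2}}=u^{d/2-1}.$$

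The same estimate holds for $\rho_0(1-u)$. So $1/\rho_0$ fails to be integrable exactly when $d\ge4$. □
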